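\documentclass{llncs}
\usepackage{amsmath,amssymb}

\begin{document}

\title{A short proof of the error bound for Euler-based optimal control
of contractive discretized reaction-diffusion equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Le Co\"ent and Fribourg solve finite horizon control problems for
spatially discretized reaction-diffusion equations by explicit Euler
integration and dynamic programming on a grid of precision $\varepsilon$.
Their main theorem bounds the error on the optimal value, after $k$
switching periods, by $(2k+1)\varepsilon$. It applies when the
{\em one-sided Lipschitz constant} is negative, the Euler step is below an
explicit threshold, and the trajectories stay in the state space. We give
a short self-contained proof, with the same threshold and the same
constant. It consists of one linear differential inequality and one scalar
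recurrence.
\end{abstract}

\section{Introduction}

\subsection{Guaranteed Euler integration}

The {\em one-sided Lipschitz (OSL) constant} of a vector field bounds the
rate at which two trajectories can move apart. Its use for estimating
integration errors goes back to Dahlquist \cite{Dahlquist} and Lozinskii
\cite{Lozinskii} (see \cite[Section~I.10]{HNW}). In \cite{SNR17}, the
authors derive from it a closed-form bound $\delta$ on the distance between
an exact trajectory and an Euler trajectory with a nearby starting point.

\subsection{Optimal control on a grid}

Rounding the state to a grid after each switching period turns a switched
system into a finite graph. In \cite{GPT}, such graphs are shown to
approximate incrementally stable systems uniformly in time. In
\cite{CDC19}, the edges are computed by Euler's method, the control is found
by Dynamic Programming (DP) \cite{Bellman}, and the errors are propagated
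with the function $\delta$.

In \cite{LF}, Le Co\"ent and Fribourg apply this method to discretized
reaction-diffusion equations. They work with a negative OSL constant, a
small enough Euler step, and trajectories confined to the unit cube. Their
Theorem~1 says that the Euler error never exceeds the grid precision
$\varepsilon$. Their main result, Theorem~2, says that the value computed
over $k$ periods is within $(2k+1)\varepsilon$ of the optimum.

The proof in \cite{LF} has three stages. The bound $\delta$ is imported from
\cite{SNR17}. An appendix then shows $\delta\le\varepsilon$, by Taylor
expansions up to order four and a convexity argument. Finally, an induction
compares the output of DP with the other controls.\footnote{This induction
(\cite[Proposition~3]{LF}) treats two Euler trajectories with
$\varepsilon$-close starting points as remaining $\varepsilon$-close. That
property is not established there: Theorem~1 and the triangle inequality
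only give $2\varepsilon$. Our proof does not need it.} The later works
\cite{JFA20,JFA21} quote the convergence result from \cite{LF}, and we know
of no other proof.

\subsection{A shorter proof}

We prove both theorems from the definitions, under the hypotheses of
\cite{LF} (conditions $(I)$ and $(H)$ below). We start from the classical
differential inequality of Dahlquist and Lozinskii, and we count one
rounding error per period, as in \cite{GPT,CDC19}. The simplification comes
from two observations.
\begin{itemize}
\item The differential inequality need not be solved. After adding a
parabola that vanishes at both ends of the Euler step, one reads off that
the {\em excess of the error over $\varepsilon$} contracts. This replaces
$\delta$ and its analysis.
\item Only two paths of the graph matter: the one chosen by DP, and the one
given by the true optimal control. The {\em sum} of their errors obeys a
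recurrence that yields $(2k+1)\varepsilon$ directly.
\end{itemize}
The model reduction estimate of \cite{LF} is a separate result and is not
treated here.

\medskip
The paper is organized as follows. Sections~\ref{ss:space}--\ref{ss:dp}
recall the setting. Section~\ref{ss:error} contains the entire proof, and
Section~\ref{sec:final} concludes. Two appendices, which the proof does not
use, discuss the invariance assumption and systems other than
reaction-diffusion.

\section{Optimal Control of Discretized Reaction-Diffusion Equations}

\subsection{Space discretization}\label{ss:space}

Take the equation
$\partial_t{\bf y}=\sigma\,\partial_\xi^2{\bf y}+f({\bf y})$ on $[0,L]$, with
$\sigma>0$. The control, or {\em mode}, is the pair $u=(u_0,u_L)$ of boundary
values. It ranges over a finite set $U$ and may change at multiples of a
period $\tau>0$. Centered differences on $M$ interior nodes, with
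$h=L/(M+1)$, give
\begin{equation}\label{eq:sys}
\frac{dy}{dt}=f_u(y):=\sigma{\cal L}_h y+\sigma\varphi_h(u)+f(y),
\qquad y\in S:=[0,1]^M .
\end{equation}
Here ${\cal L}_h=h^{-2}\,\mathrm{tridiag}(1,-2,1)$,
$\varphi_h(u)=h^{-2}(u_0,0,\dots,0,u_L)^\top$, and $f$ is Lipschitz on $S$.
As in the error analysis of \cite{LF}, $f$ does not depend on time. Norms
and scalar products are Euclidean.

\subsection{Euler time integration}

A {\em pattern} $\pi\in U^k$, $k\ge1$, is a sequence of modes, each applied
during one period. We write $Y^\pi_{t,y}$ for the exact solution at time
$t\in[0,k\tau]$ that starts at $y$ and is driven by $\pi$.

The Euler step is $\Delta t=\tau/n$ for an integer $n\ge1$. The case $n=1$
is the basic scheme of \cite{LF}, and $n>1$ is its variant with
{\em subsampling}. We put $\tilde Y^u_{t,x}=x+tf_u(x)$ for
$t\in[0,\Delta t]$. Concatenating such segments defines the Euler trajectory
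$\tilde Y^\pi_{t,x}$ for $t\in[0,k\tau]$.

\subsection{Finite horizon control by dynamic programming}\label{ss:dp}

For a target $y_f\in S$, the {\em value} of $y\in S$ is
$${\bf v}_k(y)=\min_{\pi\in U^k}\|Y^\pi_{k\tau,y}-y_f\|.$$
Cut $S$ into $K^M$ equal cubic cells, let ${\cal X}$ be the set of their
centers, and let $\varepsilon\ge\sqrt M/(2K)$. Each point of $S$ is within
$\varepsilon$ of the center of its cell, which is called its
{\em $\varepsilon$-representative}. Throughout, we assume:
\begin{quote}
$(I)$: exact trajectories starting in $S$, and Euler trajectories starting
in ${\cal X}$, stay in $S$.
\end{quote}
This is part of the setting of \cite{LF}. The half concerning Euler
trajectories is tacit there: representatives and the constants of
Definition~\ref{def:const} are defined only on $S$. Appendix~1 shows that
this half follows from the other hypotheses as soon as
$\varepsilon\le\sqrt{M/12}$.

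\begin{definition}
For $z\in{\cal X}$, let $next^u(z)$ be the $\varepsilon$-representative of
$\tilde Y^u_{\tau,z}$. The {\em grid path} of $\pi\in U^k$ from $z$ is given
by $Z^\pi_0=z$ and $Z^\pi_{j}=next^u(Z^\pi_{j-1})$, where $u$ is the $j$-th
mode applied by $\pi$.
\end{definition}

The procedure $PROC^\varepsilon_k$ of \cite{LF} computes
$${\bf v}^\varepsilon_0(z)=\|z-y_f\|,\qquad
{\bf v}^\varepsilon_j(z)=\min_{u\in U}{\bf v}^\varepsilon_{j-1}(next^u(z)),$$
and returns the pattern $\pi^\varepsilon_k$ obtained by following minimizing
modes from $z$, for $j=k,\dots,1$. Unfolding the $k$ nested minima gives
\begin{equation}\label{eq:dp}
\|Z^{\pi^\varepsilon_k}_k-y_f\|={\bf v}^\varepsilon_k(z)
=\min_{\pi\in U^k}\|Z^\pi_k-y_f\| .
\end{equation}

\subsection{Error upper bound}\label{ss:error}

\begin{definition}\label{def:const}
Let $L_u$ be the Lipschitz constant of $f_u$ on $S$, and let
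$C_u=L_u\sup_S\|f_u\|$. The OSL constant $\lambda_u$ is the least real number
such that
$$\langle f_u(x)-f_u(x'),x-x'\rangle\le\lambda_u\|x-x'\|^2
\qquad(x,x'\in S).$$
\end{definition}

The following observation (cf.\ \cite[Proposition~2]{LF}) contains all that
we use about the form of (\ref{eq:sys}).

\begin{proposition}\label{prop:osl}
For system (\ref{eq:sys}), all the $\lambda_u$ have a common value $\lambda$,
which is negative when $\sigma$ is large enough.
\end{proposition}
\begin{proof}
The term $\varphi_h(u)$ cancels in $f_u(x)-f_u(x')$, which gives the first
claim. With $v_0=v_{M+1}=0$, the form
$\langle{\cal L}_hv,v\rangle=-h^{-2}\sum_{i=0}^M(v_{i+1}-v_i)^2$ is negative
definite, hence at most $-\mu\|v\|^2$ for some $\mu>0$. Therefore
$\lambda\le\mathrm{Lip}(f)-\sigma\mu$.
\hspace*{\fill}$\Box$
\end{proof}

Fix $e_0\in(0,\varepsilon]$, typically $e_0=\varepsilon$. The step size
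hypothesis of \cite{LF} is\footnote{In \cite{LF} it is also required that
$g_u<1$. We do not need this.}
$$(H):\qquad \lambda_u<0\quad\mbox{and}\quad
\Delta t\le G_u(1-\alpha_u)\qquad\mbox{for all }u\in U,$$
where
$$G_u=\frac{\sqrt3\,e_0|\lambda_u|}{C_u},\qquad
g_u=\frac{|\lambda_u|G_u}{4},\qquad
\alpha_u=1+g_u-\sqrt{1+g_u^2}.$$
We have $1-\alpha_u=1/(g_u+\sqrt{1+g_u^2})\le1/(1+g_u)$. So under $(H)$,
every $t\in[0,\Delta t]$ satisfies $t(1+g_u)\le G_u$. In particular
$|\lambda_u|t/4\le g_u$, and
\begin{equation}\label{eq:step}
C_u\,t\Big(1+\frac{|\lambda_u|t}{4}\Big)\le C_uG_u
\le\sqrt3\,|\lambda_u|\,\varepsilon .
\end{equation}

\begin{lemma}\label{lem:key}
Assume $(I)$ and $(H)$. Let $u\in U$ and $x,y\in S$, where the Euler
trajectory from $x$ in mode $u$ stays in $S$ during $[0,\tau]$. Then, for
all $t\in[0,\tau]$,
$$\|Y^u_{t,y}-\tilde Y^u_{t,x}\|-\varepsilon
\le e^{\lambda_ut}\big(\|y-x\|-\varepsilon\big).$$
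\end{lemma}
\begin{proof}
The inequality composes over consecutive Euler steps, so we may suppose
$t\le\Delta t$. Put $a=|\lambda_u|$, $D(s)=Y^u_{s,y}-\tilde Y^u_{s,x}$ and
$r(s)=\|D(s)\|$ for $s\in[0,t]$. In
$$D'(s)=\big[f_u(Y^u_{s,y})-f_u(\tilde Y^u_{s,x})\big]
+\big[f_u(\tilde Y^u_{s,x})-f_u(x)\big],$$
the second bracket has norm at most $L_u\|sf_u(x)\|\le C_us$. Hence
$\langle D',D\rangle\le-ar^2+C_usr$, and the Lipschitz function $r$ satisfies
$$r'+ar\le C_us\qquad\mbox{almost everywhere.}$$
(At an interior zero of $r$, the derivative is $0$ if it exists.) Now let
$$w(s)=r(s)-\varepsilon+\frac{C_u}{2}\,s(t-s).$$
Using $s(t-s)\le t^2/4$ and then (\ref{eq:step}), we get
$$w'+aw\le\frac{C_ut}{2}+\frac{aC_u}{2}\,s(t-s)-a\varepsilon
\le\frac{C_ut}{2}\Big(1+\frac{at}{4}\Big)-a\varepsilon\le0 .$$
Thus $w(t)\le e^{-at}w(0)$. This is the claim, because $w=r-\varepsilon$ at
$s=0$ and at $s=t$.
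\hspace*{\fill}$\Box$
\end{proof}

\begin{theorem}[\cite{LF}, Theorem 1]\label{th:1}
Assume $(I)$ and $(H)$, and let $z$ be the $\varepsilon$-representative of
$y\in S$. Then $\|Y^\pi_{t,y}-\tilde Y^\pi_{t,z}\|\le\varepsilon$ for all
$\pi\in U^k$ and $t\in[0,k\tau]$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:key}, an error that is at most $\varepsilon$ at the start
of a period remains so during the whole period.
\hspace*{\fill}$\Box$
\end{proof}

\begin{theorem}[\cite{LF}, Theorem 2]\label{th:2}
Suppose that system (\ref{eq:sys}) satisfies $(I)$ and $(H)$. Let $z$ be the
$\varepsilon$-representative of $y\in S$, let $\pi^\varepsilon_k$ be the
output of $PROC^\varepsilon_k(z)$, and let $T=k\tau$. Then
$$E_\varepsilon(T):=
\Big|\,\|\tilde Y^{\pi^\varepsilon_k}_{T,z}-y_f\|-{\bf v}_k(y)\Big|
\le(2k+1)\varepsilon .$$
In particular, $E_\varepsilon(T)\to0$ when $\varepsilon\to0$ with $k$ and
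$\tau$ fixed, the step $\Delta t$ being chosen so that $(H)$ holds.
\end{theorem}
\begin{proof}
As in \cite{LF}, one direction comes from Theorem~\ref{th:1}:
$${\bf v}_k(y)\le\|Y^{\pi^\varepsilon_k}_{T,y}-y_f\|
\le\|\tilde Y^{\pi^\varepsilon_k}_{T,z}-y_f\|+\varepsilon .$$
For the other direction, let $\pi^*$ attain ${\bf v}_k(y)$, and put
$$p_j=\|\tilde Y^{\pi^\varepsilon_k}_{j\tau,z}-Z^{\pi^\varepsilon_k}_j\|,
\qquad q_j=\|Y^{\pi^*}_{j\tau,y}-Z^{\pi^*}_j\|,\qquad d_j=p_j+q_j .$$
By (\ref{eq:dp}),
$$\|\tilde Y^{\pi^\varepsilon_k}_{T,z}-y_f\|
\le p_k+\|Z^{\pi^\varepsilon_k}_k-y_f\|
\le p_k+\|Z^{\pi^*}_k-y_f\|\le d_k+{\bf v}_k(y).$$
It remains to show $d_k\le(2k+1)\varepsilon$.

Let $\theta=e^{\lambda\tau}\in(0,1)$, with $\lambda$ as in
Proposition~\ref{prop:osl}. For points $x,x'$ whose Euler trajectories below
stay in $S$, we have
\begin{align}
\|Y^u_{\tau,x}-\tilde Y^u_{\tau,x'}\|
&\le\theta\|x-x'\|+(1-\theta)\varepsilon,\label{eq:one}\\
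\|\tilde Y^u_{\tau,x}-\tilde Y^u_{\tau,x'}\|
&\le\theta\|x-x'\|+2(1-\theta)\varepsilon.\label{eq:two}
\end{align}
Indeed, (\ref{eq:one}) is Lemma~\ref{lem:key}, and (\ref{eq:two}) follows by
inserting $Y^u_{\tau,x}$ and applying (\ref{eq:one}) twice.

Each rounding to the grid costs at most $\varepsilon$. Hence
$p_1\le\varepsilon$ and, by Theorem~\ref{th:1}, $q_1\le2\varepsilon$, so that
$d_1\le3\varepsilon$. For $1\le j<k$, assumption $(I)$ lets us apply
(\ref{eq:two}) to the pair of points defining $p_j$, and (\ref{eq:one}) to
the pair defining $q_j$. Adding the two bounds and the two roundings gives
\begin{equation}\label{eq:rec}
d_{j+1}\le\theta d_j+(1-\theta)\,3\varepsilon+2\varepsilon
\le\max(d_j,3\varepsilon)+2\varepsilon .
\end{equation}
By induction, $d_k\le(2k+1)\varepsilon$.
\hspace*{\fill}$\Box$
\end{proof}

\begin{remark}
When $\lambda<0$, hypothesis $(H)$ can be met for any $\varepsilon$ by taking
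$n$ large. On the other hand, $(H)$ forces $\Delta t=O(\varepsilon)$. Here as
in \cite{LF}, the limit $\varepsilon\to0$ at fixed $\tau$ therefore involves
subsampling.
\end{remark}

\begin{remark}\label{rk:uniform}
The first inequality of (\ref{eq:rec}) reads
$d_{j+1}-3\varepsilon\le\theta(d_j-3\varepsilon)+2\varepsilon$. So, under the
hypotheses of Theorem~\ref{th:2},
$$E_\varepsilon(T)\le\Big(3+2\,\frac{1-\theta^{k-1}}{1-\theta}\Big)\varepsilon
\le\Big(3+\frac{2}{1-e^{\lambda\tau}}\Big)\varepsilon .$$
The last bound does not depend on $k$. The same mechanism, contraction
absorbing the rounding errors, underlies the approximate bisimulations of
\cite{GPT}.
\end{remark}

\section{Final Remarks}\label{sec:final}

Under $(I)$ and $(H)$, Theorems~1 and~2 of \cite{LF} both follow from one
fact: the excess of the Euler error over $\varepsilon$ contracts at the rate
given by the OSL constant. The proof needs neither a closed-form error
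function nor the contractivity of the Euler map, and it also yields a bound
independent of the horizon. Of the form of (\ref{eq:sys}),
Theorem~\ref{th:2} uses only that the modes share their OSL constant. It
therefore holds, under $(I)$ and $(H)$, whenever the control enters
additively, as for boundary control of 2D or 3D discretizations.

\begin{thebibliography}{10}

\bibitem{Bellman}
R.~Bellman.
\newblock {\em Dynamic Programming}.
\newblock Princeton University Press, 1957.

\bibitem{CVB}
P.~Cisneros-Velarde and F.~Bullo.
\newblock A contraction theory approach to optimization algorithms from
acceleration flows.
\newblock arXiv:2105.08832, 2021.

\bibitem{Dahlquist}
G.~Dahlquist.
\newblock {\em Stability and error bounds in the numerical integration of
ordinary differential equations}.
\newblock PhD thesis, Almqvist \& Wiksell, 1958.

\bibitem{GPT}
A.~Girard, G.~Pola, and P.~Tabuada.
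\newblock Approximately bisimilar symbolic models for incrementally stable
switched systems.
\newblock {\em IEEE Transactions on Automatic Control}, 55(1):116--126, 2010.

\bibitem{HNW}
E.~Hairer, S.~P. N{\o}rsett, and G.~Wanner.
\newblock {\em Solving Ordinary Differential Equations I: Nonstiff Problems}.
\newblock Springer, 2nd edition, 1993.

\bibitem{JFA20}
J.~Jerray, L.~Fribourg, and \'E.~Andr\'e.
\newblock Robust optimal control using dynamic programming and guaranteed
Euler's method.
\newblock arXiv:2007.13644, 2020.

\bibitem{JFA21}
J.~Jerray, L.~Fribourg, and \'E.~Andr\'e.
\newblock Robust optimal periodic control using guaranteed Euler's method.
\newblock In {\em American Control Conference}, 2021. arXiv:2103.10125.

\bibitem{SNR17}
A.~Le~Co\"ent, F.~De~Vuyst, L.~Chamoin, and L.~Fribourg.
\newblock Control synthesis of nonlinear sampled switched systems using
Euler's method.
\newblock In {\em SNR'17}, volume 247 of {\em EPTCS}, pages 18--33, 2017.

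\bibitem{CDC19}
A.~Le~Co\"ent and L.~Fribourg.
\newblock Guaranteed control of sampled switched systems using
semi-Lagrangian schemes and one-sided Lipschitz constants.
\newblock In {\em 58th IEEE Conference on Decision and Control}, pages
599--604, 2019.

\bibitem{LF}
A.~Le~Co\"ent and L.~Fribourg.
\newblock Guaranteed optimal reachability control of reaction-diffusion
equations using one-sided Lipschitz constants and model reduction.
\newblock arXiv:1907.12155, 2019. Also in volume 11971 of {\em LNCS}, pages
181--202, Springer.

\bibitem{Lozinskii}
S.~M. Lozinskii.
\newblock Error estimate for numerical integration of ordinary differential
equations.~I.
\newblock {\em Izv. Vyssh. Uchebn. Zaved. Matematika}, (5):52--90, 1958.

\end{thebibliography}

\section*{Appendix 1: Invariance of $S$ under the Euler scheme}

In both appendices, the $f_u$ are arbitrary Lipschitz fields on $S$
satisfying $(H)$, and $F_u=\sup_S\|f_u\|$. The OSL inequality at two opposite
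corners of $S$ gives $|\lambda_u|M\le2F_u\sqrt M$. Since $C_u=L_uF_u$,
inequality (\ref{eq:step}) yields
\begin{equation}\label{eq:cfl}
L_u\Delta t\le\frac{\sqrt3\,|\lambda_u|\,\varepsilon}{F_u}
\le\frac{2\sqrt3\,\varepsilon}{\sqrt M}.
\end{equation}

\begin{proposition}
Suppose that $(H)$ holds, that exact trajectories starting in $S$ stay in
$S$, and that $\varepsilon\le\sqrt{M/12}$ (for instance
$\varepsilon=\sqrt M/(2K)$ with $K\ge2$). Then Euler trajectories starting in
$S$ stay in $S$.
\end{proposition}
\begin{proof}
Since exact trajectories do not leave $S$, the component $f_u^i$ is
nonnegative on the face $x^i=0$ and nonpositive on the face $x^i=1$. Hence
$-L_ux^i\le f^i_u(x)\le L_u(1-x^i)$ on $S$. For $t\in[0,\Delta t]$ we have
$L_ut\le1$ by (\ref{eq:cfl}), and so $0\le x^i+tf^i_u(x)\le1$.
\hspace*{\fill}$\Box$
\end{proof}

\section*{Appendix 2: Mode-dependent OSL constants}

The proofs of Lemma~\ref{lem:key} and Theorem~\ref{th:1} apply to arbitrary
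Lipschitz fields. For the basic scheme $\Delta t=\tau$, the bound of
Theorem~\ref{th:2} also extends to such fields, whose OSL constants may
differ.

\begin{proposition}
For any Lipschitz fields $(f_u)_{u\in U}$ satisfying $(I)$ and $(H)$ with
$\Delta t=\tau$, we have $E_\varepsilon(T)\le(2k+1)\varepsilon$.
\end{proposition}
\begin{proof}
As in Theorem~\ref{th:2}, it suffices to bound $p_k+q_k$. Inequalities
(\ref{eq:one}) and (\ref{eq:two}) hold with $\theta=e^{\lambda_u\tau}$, and the
first one gives $q_j\le(j+1)\varepsilon$ by induction. Since
$p_1\le\varepsilon$, this settles the case $k=1$. Let $k\ge2$. As
$E_\varepsilon(T)\le\sqrt M$ in any case, we may suppose
$5\varepsilon\le\sqrt M$. Then $L_u\tau\le2\sqrt3/5$ by (\ref{eq:cfl}).

We show by induction that $p_j\le j\varepsilon$. Let $u$ be the $(j+1)$-th
mode of $\pi^\varepsilon_k$, and $a=|\lambda_u|$.

If $\tau L_u^2\le2a$, we use the standard estimate (see, e.g., \cite{CVB})
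obtained by expanding the square:
$$\|\tilde Y^u_{\tau,x}-\tilde Y^u_{\tau,x'}\|^2
\le(1-2a\tau+\tau^2L_u^2)\|x-x'\|^2\le\|x-x'\|^2 .$$
It gives $p_{j+1}\le p_j+\varepsilon$.

If $\tau L_u^2>2a$, then, using (\ref{eq:cfl}) for the second chain,
$$1-\theta\le a\tau\le\frac{(L_u\tau)^2}{2}\le\frac6{25},\qquad
\tau F_u\le\frac{\sqrt3\,a\varepsilon}{L_u}
\le\frac{\sqrt3}{2}\,L_u\tau\,\varepsilon\le\frac35\,\varepsilon .$$
The representative of a point is a nearest grid point, and the Euler image
of a grid point is within $\tau F_u$ of that grid point. So the rounding
costs at most $3\varepsilon/5$. By (\ref{eq:two}), and since $j\ge1$,
$$p_{j+1}\le\theta j\varepsilon+2(1-\theta)\varepsilon+\tfrac35\varepsilon
\le j\varepsilon+\tfrac6{25}\varepsilon+\tfrac35\varepsilon
\le(j+1)\varepsilon .$$
Hence $p_k+q_k\le(2k+1)\varepsilon$.
\hspace*{\fill}$\Box$
\end{proof}

\end{document}
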